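\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\logit}{\operatorname{logit}}
\newcommand{\artanh}{\operatorname{artanh}}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}
\title{From Local to Global Stability in Queues with Delayed Velocity Information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Announcing the velocity of a queue together with its length can postpone the oscillations caused by delayed information. Novitzky, Pender, Rand and Wesson modeled such announcements by a neutral delay differential equation for $N$ queues and found the critical delay at which the equilibrium loses local stability. We ask whether the queues also recover from large disturbances. For two queues, we prove global stability throughout the region of local stability and at the critical delay itself. For any number of queues, we prove global stability up to and including the critical delay when the arrival rate is just high enough for a critical delay to exist, or when the velocity weight is close enough to its upper limit. In dimensionless parameters these two ranges do not depend on $N$, but they are not explicit. At lower arrival rates, we prove global stability for all $N$ and all delays if the weight is at most the mean service time. For every $N\ge5$, however, larger weights can make a periodic solution with discontinuous velocities coexist with a locally stable equilibrium. Finally, we determine the direction of the first Hopf bifurcation for every $N$.
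\end{abstract}

\section{Introduction}

A delay announcement is meant to steer customers away from congestion. When the announcement is out of date, it can instead send too many customers to a queue that is no longer short \cite{mitz}. A manager therefore needs to know how much lag a system tolerates. Linearization answers this question for queues that are already nearly balanced. It does not say what happens after an outage or a surge of arrivals.

Pender et al.\ \cite{prw17,prw20} study fluid queues in which customers respond to old queue lengths through a multinomial logit model, and they identify a critical delay at which oscillations begin. Novitzky et al.\ \cite{nprw19} approximate the size of these oscillations. Doldo et al.\ \cite{dpr} allow two unequal queues, and Doldo and Pender \cite{dp} vary the choice model. Our starting point is the paper of Novitzky et al.\ \cite{source}, which adds the queue velocity to the announcement. That paper finds the region of local stability for $N$ queues and treats the direction and amplitude of the Hopf bifurcation for two queues. The stability results in these papers are local. So are those of Abe and Phung-Duc \cite{abe}, who point out that the nonlinear reduction to a difference of two queues does not close when $N>2$.

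The closest global results that we know come from other fields. Zhang et al.\ \cite{zhang} prove the Kalman conjecture for delayed transfer functions without zeros or resonant poles. Their result covers two queues without velocity information, strictly below the critical delay. Velocity information introduces a zero, and for two queues we handle it with a multiplier from the class of Zames and Falb \cite{zf}. For three or more queues the logit map is not steepest at the equilibrium, so arguments based on a slope bound cannot reach the critical delay. When the velocity weight equals the mean service time, the model reduces to iterating the logit map. This iteration is a large-degree limit of the tree recursion for the antiferromagnetic Potts model, whose sharp threshold is established by Bencs et al.\ \cite{bencs} for large degrees and by Wu et al.\ \cite{wxy} in general. Wu et al.\ choose a potential in which a cubic term cancels, and a square root plays a similar role below.

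\subsection{Contributions of Paper}

Let $\lambda$ be the arrival rate, $\mu$ the service rate, $\theta$ the logit coefficient and $\delta$ the velocity weight. Our results depend on the ratios
\[
a=\frac{N\mu}{\lambda\theta},\qquad b=\frac{\delta\lambda\theta}{N}.
\]
For $b<1$, the equilibrium is locally stable for all delays when $a\ge1$, and for delays below a critical value $\Delta_{cr}$ when $a<1$ \cite{source}.

\begin{itemize}
\item For two queues, we prove global stability whenever the characteristic equation has no root with positive real part.
\item For every $N$, we prove global stability for all delays when $a\ge1$ and $\delta\le1/\mu$.
\item For every $N$, we prove global stability for all $\Delta\le\Delta_{cr}$ when $a,b<1$ and $(1-a)(1-b)$ is small. The required smallness is not explicit, and it depends only on a lower bound for $a$.
\item For every $N\ge5$, we give parameters at which local stability does not imply global stability among Lipschitz histories. For fixed $b\in(0,1)$, $a\ge1$ and $N\to\infty$, global stability is lost at $\lambda\theta(\delta-1/\mu)=(2+o(1))\log N$.
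\item For every $N$ and all $a,b<1$, we prove that the small periodic solutions of the first Hopf bifurcation lie strictly above $\Delta_{cr}$. We also construct the solution in which the queues take turns, and we find its amplitude to leading order.
\end{itemize}

\subsection{Organization of Paper}

Section \ref{sec:model} describes the model, states the main theorem, and reduces it to an integral inequality. Section \ref{sec:global} proves that inequality. Section \ref{sec:fail} shows how velocity information can destroy global stability, and Section \ref{sec:hopf} treats the Hopf bifurcation. The Appendix contains a computation needed for two queues.

\section{The Queueing Model}\label{sec:model}

Let $N\ge2$, $\lambda,\mu,\theta,\Delta>0$ and $\delta\ge0$. The model of \cite{source} is
\begin{equation}\label{model}
\dot q_j(t)=\lambda p_j(t)-\mu q_j(t),\qquad
p_j(t)=\frac{\exp\big(-\theta(q_j+\delta\dot q_j)(t-\Delta)\big)}
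{\sum_{l=1}^N\exp\big(-\theta(q_l+\delta\dot q_l)(t-\Delta)\big)},
\end{equation}
for $1\le j\le N$. As in \cite[Theorem 2.1]{source}, the history $f$ on $[-\Delta,0]$ is Lipschitz and the equation holds almost everywhere. The method of steps gives a unique solution for all $t\ge0$. The equilibrium is $q_j=q^*=\lambda/(N\mu)$.

Put $\rho=\|f-q^*\|_\infty+\|\dot f\|_\infty$. We call the equilibrium \emph{globally stable} if $q(t)\to q^*$ for every history, and $\sup_{t\ge0}|q(t)-q^*|\to0$ as $\rho\to0$.

From now on we measure time in units of $N/(\lambda\theta)$, so that the delay is $\tau=\lambda\theta\Delta/N$. For $a,b<1$, the critical frequency and the first critical delay $\Delta_{cr}$ of \cite{source} become
\begin{equation}\label{crit}
\omega_0=\sqrt{\frac{1-a^2}{1-b^2}},\qquad
\tau_0=\frac1{\omega_0}\arccos\Big(-\frac{a+b}{1+ab}\Big),
\qquad \frac\pi2<\omega_0\tau_0<\pi .
\end{equation}

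\subsection{Conditions for Global Stability}

Our main result strengthens the local stability theorem \cite[Theorem 2.9]{source}.

\begin{theorem}\label{main}
For every $a_0\in(0,1)$ there is $\varepsilon>0$, depending only on $a_0$, such that the equilibrium of \eqref{model} is globally stable in each of the following cases.
\begin{enumerate}
\item[(i)] $N=2$, and either $a\ge1$ and $b\le1$, or $a<1$, $b<1$ and $\Delta\le\Delta_{cr}$.
\item[(ii)] $N$ and $\Delta$ are arbitrary, $a\ge1$, and $\delta\mu\le1$.
\item[(iii)] $N$ is arbitrary, $a_0\le a<1$, $b<1$, $(1-a)(1-b)\le\varepsilon$, and $\Delta\le\Delta_{cr}$.
\end{enumerate}
\end{theorem}

Parts (i) and (iii) reach the boundary of linear stability. Indeed, by \cite[Section 2]{source} there is a characteristic root with positive real part if $b>1$, if $b=1>a$, or if $a,b<1$ and $\Delta>\Delta_{cr}$.

To prepare the proof, we write the model as a convolution equation. For a finite signed measure $K$ on $\mathbb R$, let $Kf=K*f$, let $\|K\|$ be its total variation, and let $\widehat K(\omega)=\int e^{-i\omega s}K(ds)$. The unit mass at $s$ is $S_s$, so that $S_sf(t)=f(t-s)$, and we write $1$ for $S_0$. Define
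\begin{equation}\label{G}
G=bS_\tau+H,\qquad H(ds)=(1-ab)e^{-a(s-\tau)}\mathbf 1_{s>\tau}\,ds,\qquad
\widehat G(\omega)=\frac{1+ib\omega}{a+i\omega}\,e^{-i\omega\tau}.
\end{equation}
If $ab=\delta\mu\le1$, then $G$ is a positive measure of mass $1/a$. If $a,b<1$ and $\tau=\tau_0$, then $\widehat G(\omega_0)=-1$.

Let $\av{\cdot}$ be the average over the $N$ queues, and let $\Pi y=y-\av y$. Functions of vectors are taken coordinatewise. Set
\[
z=\theta\,\Pi q,\qquad u=Np-1,\qquad x(t)=-(z+b\dot z)(t-\tau).
\]
The mean $\av q$ tends to $q^*$ exponentially, and for $t\ge0$
\[
\dot z=u-az,\qquad 1+u=\frac{e^x}{\av{e^x}},\qquad \av u=\av x=0 .
\]
Extend $u$ by zero to $t<0$. Solving for $z$ gives
\begin{equation}\label{loop}
x+Gu=r\quad(t\ge0),\qquad |r(t)|\le C\rho e^{-at},
\end{equation}
where $r=x$ on $[0,\tau)$ and $r(t)=-(1-ab)e^{-a(t-\tau)}z(0)$ afterwards. In the same way, periodic solutions of \eqref{model} correspond to periodic functions $u$ on $\mathbb R$, with $\log(1+u)$ bounded, that satisfy
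\begin{equation}\label{per}
\Pi\log(1+u)+Gu=0,\qquad \av u=0 .
\end{equation}

For a finite signed measure $M$ on $[0,\infty)$ and a compactly supported scalar function $u$ with $\log(1+u)$ bounded, define
\[
I_M(u)=\int_{\mathbb R}u\;M\big(\log(1+u)+Gu\big)\,dt .
\]
This functional does not involve $N$. The next result shows that a lower bound on it gives global stability.

\begin{proposition}\label{criterion}
Fix $M$ and $c>0$. Suppose that a solution satisfies
\[
\sum_jI_M(\tilde u_j)\ge c\sum_j\|\tilde u_j\|_4^4
\]
for all truncations $\tilde u=u\mathbf 1_{[0,t_1]}$. Then $q(t)\to q^*$ and $\sup_{t\ge0}|q(t)-q^*|\le C(\rho+\rho^{1/3})$, where $C$ does not depend on the history.
\end{proposition}

\begin{proof}
On $[0,t_1]$, Equation \eqref{loop} gives $\log(1+\tilde u_j)+G\tilde u_j=r_j-\log\av{e^x}$. The left side vanishes for $t<0$, and its values after $t_1$ do not affect $I_M(\tilde u_j)$ because $M$ is supported on $[0,\infty)$. The term $\log\av{e^x}$ is common to all queues, so it drops out against $\sum_j\tilde u_j=0$. With $r=0$ for $t<0$, we obtain
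\[
c\sum_j\|\tilde u_j\|_4^4\le\sum_j\int\tilde u_j\,Mr_j\,dt\le\|M\|\sum_j\|\tilde u_j\|_4\|r_j\|_{4/3}.
\]
Letting $t_1\to\infty$ gives $\|u\|_4\le C\rho^{1/3}$. Both conclusions follow from H\"older's inequality and the formula $z(t)=e^{-at}z(0)+\int_0^te^{-a(t-s)}u(s)\,ds$.
\end{proof}

For general $N$, we estimate $I_M$ in the variable $v=\sqrt{1+u}-1$. Since $u=v(v+2)$ and $\log(1+u)=4\artanh\frac{v}{v+2}$, the power series of $\artanh$ gives
\begin{equation}\label{jeff}
u\log(1+u)\ge4v^2+\frac{4v^4}{3(v+2)^2}.
\end{equation}
This is the classical comparison of the Jeffreys and Hellinger divergences, with one more term retained. For a second pair $u',v'$ and any real number $\ell$, we also have
\begin{equation}\label{pair}
uu'\ge4vv'-(v+v'-\ell)^2+2\ell vv',
\end{equation}
because the two sides differ by $(v+v'-\ell+vv')^2$. Taking $\ell=0$ yields
\begin{equation}\label{crude}
\int u\,S_su\ge-\|v-S_sv\|_2^2\ge-4\|v\|_2^2 .
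\end{equation}

\section{Achieving Global Stability}\label{sec:global}

\subsection{Two Queues}

With two queues the nonlinearity is odd, and the problem reduces to the following linear statement.

\begin{proposition}\label{mult}
Suppose $a,b<1$ and $\tau\le\tau_0$. There is $\kappa\in(0,1/a)$ such that
\[
\re\Big[\frac{a+i\omega}{1+i\kappa\omega}\big(1+\widehat G(\omega)\big)\Big]\ge0\qquad\text{for all }\omega\in\mathbb R .
\]
\end{proposition}

\begin{proof}
The computation is given in the Appendix.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(i)]
Here $u_2=-u_1$. With $\nu(u)=\artanh u-u$, we have
\[
\tfrac12\big(I_M(u)+I_M(-u)\big)=\int u\,M(1+G)u+\int u\,M\nu(u),\qquad u\,\nu(u)\ge\tfrac13u^4 .
\]
If $a\ge1$ and $b\le1$, then $|\widehat G|\le1$. For $M=1$ the first integral is nonnegative by Plancherel's theorem, and Proposition \ref{criterion} applies.

Otherwise, take $\widehat M=(a+i\omega)/(1+i\kappa\omega)$. The first integral is nonnegative by Proposition \ref{mult}. For the second we use the argument of \cite{zf}. The function $\nu$ is increasing, so its primitive $\Psi$ with $\Psi(0)=0$ is convex, and
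\[
\big(u(t)-u(t+s)\big)\nu(u(t))\ge\Psi(u(t))-\Psi(u(t+s)).
\]
Integration gives $\int u\,S_s\nu(u)\le\int u\,\nu(u)$. The measure $M$ equals $\kappa^{-1}S_0$ minus $\kappa^{-1}-a>0$ times an exponential probability distribution. Hence $\int u\,M\nu(u)\ge a\int u\,\nu(u)\ge\frac a3\|u\|_4^4$, and Proposition \ref{criterion} applies again.
\end{proof}

\subsection{Any Number of Queues and Any Delay}

\begin{proof}[Proof of Theorem \ref{main}(ii)]
The measure $G$ is positive with mass at most one, so $\int u\,Gu\ge-4\|v\|_2^2$ by \eqref{crude}. Along solutions $1+u_j\le N$, and \eqref{jeff} gives $I_1(\tilde u_j)\ge c\|\tilde u_j\|_4^4$ with $c=c(N)>0$. Now apply Proposition \ref{criterion}.
\end{proof}

\subsection{Any Number of Queues up to the Critical Delay}

At the critical delay the quadratic part of $I_M$ vanishes at the frequency $\omega_0$, so we cannot afford the quadratic loss in \eqref{crude}. We will choose $\ell$ in \eqref{pair} to remove this loss near the critical frequency. The price is a cubic term. It nearly cancels, because a critical oscillation changes sign after half a period.

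\begin{proposition}\label{key}
For every $a_0\in(0,1)$ and $Y>0$ there is $\varepsilon>0$ with the following property. If $a_0\le a<1$, $b<1$, $(1-a)(1-b)\le\varepsilon$ and $\tau\le\tau_0$, then there are $M$ and $c>0$ such that $I_M(u)\ge c\|u\|_4^4$ for all compactly supported $u$ with $|\log(1+u)|\le Y$.
\end{proposition}

\begin{proof}
It suffices to show that every sequence of parameters with $a_0\le a<1$, $b<1$, $\tau\le\tau_0$ and $(1-a)(1-b)\to0$ has a term for which the conclusion holds. After passing to a subsequence, we are in one of three cases:
\begin{itemize}
\item[] \textbf{Case 1:} $a\to1$, $\sup b<1$, and $\tau$ is bounded.
\item[] \textbf{Case 2:} $a\to1$, $\sup b<1$, and $\tau\to\infty$.
\item[] \textbf{Case 3:} $b\to1$.
\end{itemize}
Limits are taken along the sequence, and inequalities are asserted for its late terms, uniformly in $u$. Constants $C$ depend only on $a_0$ and $Y$. The last term of \eqref{jeff} is at least $c_Yv^4$ for some $c_Y>0$. With $R=\re(1+\widehat G)$, we have
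\begin{equation}\label{R}
2R=|1+\widehat G|^2+d,\qquad
d(\omega):=1-|\widehat G(\omega)|^2=\frac{(1-b^2)(\omega^2-\omega_0^2)}{a^2+\omega^2}.
\end{equation}

In Case 1, $R\ge1$ on a fixed neighborhood of $\omega=0$. Outside it, $d$ is bounded below by a positive constant because $\omega_0\to0$. Hence $R\ge1/a-1$ everywhere. By \eqref{jeff} and the first inequality in \eqref{crude},
\[
I_1(u)\ge c_Y\|v\|_4^4+\frac1\pi\int\Big(R+1-\frac1a\Big)|\hat v|^2\,d\omega\ge c_Y\|v\|_4^4 .
\]
This settles Case 1, since $|u|\le C|v|$. We treat Cases 2 and 3 together.

\paragraph{Step 1: Rescaling the frequency.}
The phase lag of $\widehat G$ is $\omega\tau+\arctan(\omega/a)-\arctan(b\omega)$. At $\omega_0$ it is at most $\pi$, since $\tau\le\tau_0$. It therefore equals $\pi$ at some $\omega_1\ge\omega_0$, and $\omega_1\tau\le\pi$. Write $\omega=\omega_1y$ and $g(y)=\widehat G(\omega_1y)$, so that $g(1)\in[-1,0)$.

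In Case 2 we have $\omega_1\to0$. In Case 3 we have
\[
\sigma:=\pi|\widehat H(\omega_1)|\le\pi|\widehat H(\omega_0)|\le\pi\sqrt{1-b^2}\to0 .
\]
In both cases the ratio $\frac{1+ib\omega}{a+i\omega}=b+\frac{1-ab}{a+i\omega}$, as a function of $y$, tends to $1$ in $C^2[\frac12,2]$. Consequently $\omega_1\tau\to\pi$, and $g(y)\to e^{-i\pi y}$ in $C^2[\frac12,2]$. In Case 2 the convergence holds on $[0,2]$.

\paragraph{Step 2: The multiplier.}
Let $M=1+\alpha S_{\pi/(2\omega_1)}$. Then
\[
m_0:=\re\big[\widehat M(1+\widehat G)\big]=R+\alpha R_1,\qquad R_1=\re\big[e^{-i\pi y/2}(1+g)\big].
\]
With primes denoting derivatives in $y$, we have $R_1(1)=0$, $R_1'(1)\to\pi$ and $R'(1)\to0$. Choose $\alpha=-R'(1)/R_1'(1)$, so that $\alpha\to0$. Then $m_0(1)\ge0$, $m_0'(1)=0$, and $m_0\to1+\cos\pi y$ in $C^2[\frac12,2]$. It follows that $m_0\ge0$ on $[\frac12,2]$.

Since $g(1)$ is real, the $y$-derivative of $d$ at $y=1$ is $-2g(1)R'(1)$. Differentiating \eqref{R} and using $\omega_0\le\omega_1$ gives
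\[
|\alpha|\le C\,\frac{(1-b^2)\omega_1^2}{a^2+\omega_1^2}.
\]
For $y\ge2$, the quantity $d$ is at least three quarters of this fraction. Thus \eqref{R} gives $|\alpha|\le CR$ and $|R_1|\le\sqrt{2R}$ there. Hence $|\alpha R_1|\le C|\alpha|^{1/2}R$, that is,
\begin{equation}\label{tail}
m_0=(1+o(1))R\qquad\text{uniformly for }y\ge2 .
\end{equation}

\paragraph{Step 3: Splitting the kernel.}
We construct a positive measure $F$ with $\|F\|\to1$ and a signed measure $K$ with $\|K\|\to0$ such that
\begin{equation}\label{split}
\re\widehat G\ge\re(\widehat F+\widehat K),\qquad\text{with equality for }|y|\ge\tfrac12 .
\end{equation}
Fix a smooth even function $\varphi:\mathbb R\to[0,1]$ that equals $1$ on $[-\frac14,\frac14]$ and vanishes outside $[-\frac12,\frac12]$. In Case 2, take $F=G$ and $K=0$. In Case 3, take
\[
F=bS_\tau,\qquad \widehat K=(1-\varphi(y))\widehat H-\sigma\varphi(y).
\]
Then \eqref{split} holds, because for $|y|\le\frac12$ we have $\cos\omega\tau\ge0$ and
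\[
\re\widehat H=(1-ab)\frac{a\cos\omega\tau-\omega\sin\omega\tau}{a^2+\omega^2}
\ge-(1-ab)\frac{\tau\omega_1^2}{a^2+\omega_1^2}\ge-\sigma .
\]
We claim that $\|K\|\le C\sigma$. Recall that total variation is unchanged by a dilation of time. If $\omega_1\le1$, the claim follows from $\|H\|=(1-ab)/a\le C\sigma$. If $\omega_1\ge1$, then $\widehat K$ and its $y$-derivative are bounded by $C\sigma/(1+|y|)$. Their $L^2(dy)$ norms control $\|K\|$ by the Cauchy--Schwarz inequality and Plancherel's theorem, which proves the claim.

Define the even functions
\[
m=m_0-\re(\widehat G-\widehat F-\widehat K),\qquad
L=\int|1+e^{-i\omega s}|^2F(ds)=2\|F\|+2\re\widehat F .
\]
Uniformly for $0\le y\le2$, we have $m\to1+\cos\pi y$ and $L\to2(1+\cos\pi y)$. Also $m=m_0$ for $y\ge\frac12$.

For $y\ge2$ we have $\omega\ge2\omega_0$, and we claim that $L\le3R$. In Case 2 this follows from
\[
L=2R+2\Big(\frac1a-1\Big),\qquad R\ge\frac{d(2\omega_0)}2=(3+o(1))(1-a).
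\]
In Case 3,
\[
3R-L\ge3-2b-\Big|\frac{3-2ab+ib\omega}{a+i\omega}\Big| ,
\]
which is nonnegative exactly when $(1-a)(3+3a-4ab)\le(1-b)(3-b)\omega^2$. The left side of this condition is at most $3(1-a^2)$, and the right side is at least $4(1-a^2)$.

Together with Step 2 and \eqref{tail}, these estimates show that for each fixed $\gamma\in(0,1)$,
\begin{equation}\label{mL}
m\ge0\ \text{ everywhere},\qquad L\le\tfrac72m\ \text{ whenever }\big||y|-1\big|\ge\gamma/4 .
\end{equation}

\paragraph{Step 4: The cubic terms.}
Define a band-pass filter $B$ by
\[
\widehat B=\varphi\Big(\frac{y-1}\gamma\Big)+\varphi\Big(\frac{y+1}\gamma\Big),
\]
and put $B_s=(1+S_s)B$. In the variable $t'=\omega_1t$, the density of $B$ is $2\gamma\check\varphi(\gamma t')\cos t'$, where $\check\varphi$ is the inverse Fourier transform of $\varphi$. A shift by $\pi$ reverses the sign of this density up to an $L^1$ error $C\gamma$, and its derivative is bounded in $L^1$. Hence $\|B_s\|\le C(\gamma+|\omega_1s-\pi|)$. Step 1 gives $\int|\omega_1s-\pi|F(ds)\to0$ in both cases, so
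\begin{equation}\label{Bs}
\int\|B_s\|\,F(ds)\le C\gamma .
\end{equation}
Let $e_s=v+S_sv-B_sv$ and $Q=\frac1{2\pi}\int m|\hat v|^2d\omega$. By \eqref{mL},
\begin{equation}\label{E}
\int\|e_s\|_2^2\,F(ds)=\frac1{2\pi}\int(1-\widehat B)^2L\,|\hat v|^2d\omega\le\tfrac72Q .
\end{equation}

Let $T$ be the supremum of $|\int f_1f_2f_3|$ over all translates $f_1,f_2,f_3$ of $v$. It is finite, since $T\le\|v\|_3^3$. For every $s$, translation invariance gives
\[
2\int f_1f_2f_3=\int\Big[(f_1+S_sf_1)f_2f_3-(S_sf_1)(f_2+S_sf_2)f_3+(S_sf_1)(S_sf_2)(f_3+S_sf_3)\Big].
\]
Each sum $f_l+S_sf_l$ is a translate of $e_s+B_sv$. Therefore
\[
2T\le3\|e_s\|_2\|v\|_4^2+3\|B_s\|\,T .
\]
Integrate against $F$ and use \eqref{Bs} and \eqref{E}. For small $\gamma$, the last term is absorbed by the left side, and
\begin{equation}\label{T}
T\le C\sqrt Q\,\|v\|_4^2 .
\end{equation}

\paragraph{Step 5: Conclusion.}
By \eqref{split} and Plancherel's theorem,
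\[
I_M(u)\ge\int u\log(1+u)+\int u\,Fu+\int u\,Ku+\alpha\int u\,S_{\pi/(2\omega_1)}\big(\log(1+u)+Gu\big).
\]
Apply \eqref{jeff} to the first term. Apply \eqref{pair} to the second, with $u'=S_su$ and $\ell=B_sv$. In the last two terms, substitute $u=2v+v^2$ and $\log(1+u)=2v-v^2+O(|v|^3)$. These two terms differ from their quadratic parts by at most $C(\|K\|+|\alpha|)(T+\|v\|_4^4)$. Apart from the contribution of $e_s$, the quadratic parts of the four terms add up to $4Q$. Using \eqref{Bs}--\eqref{T}, we find
\begin{align*}
I_M(u)&\ge4Q-\tfrac72Q+c_Y\|v\|_4^4-C\gamma T-o(1)\big(T+\|v\|_4^4\big)\\
&\ge\tfrac12Q+\tfrac12c_Y\|v\|_4^4-C\gamma\sqrt Q\,\|v\|_4^2 .
\end{align*}
The constant $C$ does not depend on $\gamma$. We first fix $\gamma$ small and then take a late term of the sequence. This gives $I_M(u)\ge\frac14c_Y\|v\|_4^4$, as required.
\end{proof}

It remains to find a value of $Y$ that serves for every number of queues.

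\begin{proof}[Proof of Theorem \ref{main}(iii)]
The measure $G$ is positive and $u_j>-1$. Thus \eqref{loop} gives $x_j\le Y_1:=1+1/a_0$ for all large $t$. Since $\av x=0$, Jensen's inequality gives $1\le\av{e^x}\le e^{Y_1}$, and so $1+u_j\le e^{Y_1}$. Returning to \eqref{loop}, we get $x_j\ge-1-e^{Y_1}/a_0$ for all large $t$. Hence eventually
\[
|\log(1+u_j)|\le Y:=1+Y_1+e^{Y_1}/a_0 .
\]
If $\rho$ is small enough, the same bounds hold for all $t\ge0$.

Take $\varepsilon$ from Proposition \ref{key} for this $Y$. Applied from time zero, Proposition \ref{criterion} gives the required bound for small $\rho$. Applied after restarting an arbitrary solution at a late time, it gives $q(t)\to q^*$.
\end{proof}

\section{Impact of Velocity Information on Five or More Queues}\label{sec:fail}

When $a\ge1$ and $b<1$, the equilibrium is locally stable for every delay, so linearization suggests that all such weights are safe. The next result shows that the condition $\delta\mu\le1$ in Theorem \ref{main}(ii) cannot simply be dropped. Note that $N(b-1/a)=\lambda\theta(\delta-1/\mu)$.

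\begin{theorem}\label{fail}
\textup{(i)} For every $N\ge5$ there are $a_N>1$ and $b_N<1$ such that, if $a\ge a_N$ and $b_N\le b<1$, then \eqref{model} has a nonconstant Lipschitz periodic solution for every delay.

\textup{(ii)} Fix $b\in(0,1)$ and $\epsilon\in(0,2)$. For all sufficiently large $N$, the following holds for every $a\ge1$ and every delay. If $N(b-1/a)\le(2-\epsilon)\log N$, the equilibrium is globally stable. If $N(b-1/a)\ge(2+\epsilon)\log N$, there is a nonconstant Lipschitz periodic solution.
\end{theorem}

In these solutions, the share of arrivals that joins one queue jumps rapidly between two levels. We do not claim that they are attracting. To construct them, put $n=N^2/(N-1)$, $k=nb$, and
\[
\Xi(h)=\frac{k\sinh h}{2h}-\cosh h\qquad(h>0).
\]
Where $\Xi(h)\ge1$, define $\zeta\le0$ by $\cosh\zeta=\Xi(h)$. Define $p_\pm\in(0,1)$ by $\logit p_\pm=\zeta\pm h$, where $\logit p=\log\frac p{1-p}$, and set
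\[
m_h=\frac{p_++p_-}2,\qquad \Theta(h)=\zeta+\log(N-1)+\frac na\Big(m_h-\frac1N\Big).
\]
A direct computation gives
\begin{equation}\label{cycle}
p_+-p_-=\frac{\sinh h}{\cosh\zeta+\cosh h}=\frac{2h}k,\qquad
\prod_\pm\frac1{p_\pm(1-p_\pm)}=\frac{k^2\sinh^2h}{h^2}>k^2 .
\end{equation}

\begin{proposition}\label{square}
Let $N\ge3$. If $\Xi(h_1)>1$ and $\Theta(h_1)<0$ for some $h_1>0$, then \eqref{model} has a nonconstant Lipschitz periodic solution for every delay.
\end{proposition}

\begin{proof}
Since $\Xi(h)\to-\infty$, there is a first $h_2>h_1$ with $\Xi(h_2)=1$. There $\zeta=0$ and $m_h=\frac12$, so $\Theta(h_2)>0$.

Let queues $2,\dots,N$ coincide, and write $p=p_1$. Then $u_1-u_2=n(p-1/N)$, and \eqref{per} is equivalent to
\begin{equation}\label{two}
\logit p+\log(N-1)+nG(p-1/N)=0 .
\end{equation}
We look for $p$ of period $2\ell$, where $\tau/\ell$ is a large odd integer. Let $\bar p$ be its time average. Then
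\[
G(p-1/N)=b(S_\ell p-\bar p)+\frac1a\Big(\bar p-\frac1N\Big)+H(p-\bar p).
\]
The primitive of $p-\bar p$ is bounded by $C\ell\|p\|_\infty$. Integration by parts shows that $p\mapsto H(p-\bar p)$ has norm $O(\ell)$ on $L^\infty$.

For $h\in[h_1,h_2]$, consider the auxiliary equation
\begin{equation}\label{aux}
\logit p+kS_\ell p+nH(p-\bar p)=\zeta+km_h .
\end{equation}
By \eqref{cycle}, the equation without the $H$ term is solved by the square wave that equals $p_+$ and $p_-$ on alternate intervals of length $\ell$. Its linearization there acts on the values at $t$ and $t-\ell$ by a $2\times2$ matrix with diagonal entries $1/(p_\pm(1-p_\pm))$ and off-diagonal entries $k$. By \eqref{cycle}, this matrix has a bounded inverse, uniformly in $h$. For small $\ell$, the contraction principle therefore gives a solution of \eqref{aux} that lies within $O(\ell)$ of the square wave in $L^\infty$ and depends continuously on $h$.

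For this solution, the left side of \eqref{two} is constant in time and equals $\Theta(h)+O(\ell)$. The intermediate value theorem provides an $h$ at which it vanishes. The solution is nonconstant because $p_+-p_-\ge2h_1/k$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{fail}]
For (i), first let $b=1$. Then
\[
\Xi(h)=\cosh\big(\log(N-1)\big)+\frac{n-6}{12}h^2+O(h^4).
\]
If $N\ge5$, then $n>6$, so $\zeta+\log(N-1)<0$ at some small $h_1$. This persists uniformly for $b$ near $1$. Hence $\Theta(h_1)<0$ for all large $a$, and Proposition \ref{square} applies.

For (ii), let $\Gamma=b-1/a$, and first suppose $N\Gamma\ge(2+\epsilon)\log N$. Since $n/a=k-n\Gamma$ and $m_h=p_-+h/k$, we have
\[
\Theta(h)\le\zeta+h+kp_-+\log N-n\Gamma h/k .
\]
Fix $s\in(\frac2{2+\epsilon},1)$ and take $h_1=sk/2$. As $N\to\infty$, we have $\Xi(h_1)\sim\frac{1-s}{2s}e^{h_1}$. Thus $\zeta+h_1$ stays bounded and $kp_-\to0$. It follows that
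\[
\Theta(h_1)\le\Big(1-\frac{s(2+\epsilon)}2\Big)\log N+O(1)<0,
\]
and Proposition \ref{square} applies.

Now suppose $N\Gamma\le(2-\epsilon)\log N$. By Theorem \ref{main}(ii), we may assume $\Gamma>0$. Write
\[
\widehat G=\Big(b-\frac\Gamma2\Big)e^{-i\omega\tau}+\frac\Gamma2\,\frac{i\omega-a}{i\omega+a}\,e^{-i\omega\tau}.
\]
Using \eqref{crude} for the first term and Plancherel's theorem for the second, we obtain
\[
I_1(u)\ge\int\Big(u\log(1+u)-4bv^2-\frac\Gamma2u^2\Big).
\]
Where $1+u\le N/\log^2N$, we have $\Gamma u^2=o(1)v^2$, and \eqref{jeff} bounds the integrand below by $2(1-b)v^2$. Where $N/\log^2N\le1+u\le N$, the integrand is at least $(\epsilon/2-o(1))(1+u)\log N\ge v^2$. Both estimates are uniform in $a$. Thus for large $N$ we have $I_1(u)\ge c\|u\|_4^4$ whenever $1+u\le N$, and Proposition \ref{criterion} applies.
\end{proof}

\section{Direction and Amplitude of the Hopf Bifurcation}\label{sec:hopf}

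We now take arbitrary $a,b<1$ and study delays near $\tau_0$. The critical roots have multiplicity $N-1$, so for $N\ge3$ this is a Hopf bifurcation with symmetry. Phase-shifted periodic waves are a standard feature of such bifurcations, see Wu \cite{wu}. We use a Lyapunov--Schmidt reduction to decide on which side of $\tau_0$ all the bifurcating solutions lie. Let $G_2$ be the value of $\widehat G(2\omega_0)$ at $\tau=\tau_0$, and define
\[
\beta=\frac{\sqrt{(1-a^2)(1-b^2)}}{\tau_0(a^2+\omega_0^2)+a-b},\qquad
\eta=\re\frac{1+i\beta}{2(1+G_2)} .
\]

\begin{proposition}\label{signs}
If $a,b<1$, then $\beta>0$ and $0<\eta<1/(1+a)$.
\end{proposition}

\begin{proof}
Since $|a+i\omega_0|=|1+ib\omega_0|$, we have $a^2+\omega_0^2=|a+i\omega_0||1+ib\omega_0|\ge\omega_0$. By \eqref{crit}, the denominator of $\beta$ exceeds $\pi/2-b>\sqrt{1-b^2}$. Hence $0<\beta<\sqrt{1-a^2}$.

From $\widehat G(\omega_0)=-1$ we obtain
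\[
G_2=\frac{1+2ib\omega_0}{a+2i\omega_0}\Big(\frac{a+i\omega_0}{1+ib\omega_0}\Big)^2 .
\]
Thus $|G_2|\ge\frac12$ and $\arg G_2=\chi(\omega_0/a)-\chi(b\omega_0)$, where $\chi(t)=2\arctan t-\arctan2t$ increases from $0$ to $\pi/2$. So $G_2$ lies in the first quadrant. This gives $\eta>0$ and $|1+G_2|^2\ge\frac54$. Finally,
\[
(1+a)^2\eta^2\le\tfrac15(1+a)^2(2-a^2)\le\tfrac25(1+a^2)(2-a^2)\le\tfrac9{10}.\qedhere
\]
\end{proof}

\begin{theorem}\label{hopf}
Let $N\ge2$ and $a,b<1$.

\textup{(i)} Consider a sequence of nonconstant periodic solutions with $\|u\|_\infty\to0$, delays $\tau\to\tau_0$, and periods $2\pi/\omega\to2\pi/\omega_0$. There is $c>0$ such that eventually $\tau-\tau_0\ge c\|u\|_\infty^2$.

\textup{(ii)} There is a family of such solutions in which each queue repeats the previous one with a lag of $1/N$ of a period. As $\tau\to\tau_0$ along this family, the amplitude of each queue is asymptotic to
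\begin{equation}\label{amp}
\frac2\theta\sqrt{\frac{\beta\omega_0(\tau-\tau_0)}{(a^2+\omega_0^2)(1-\eta_N)}},
\qquad\text{where }\eta_2=0\text{ and }\eta_N=\eta\text{ for }N\ge3 .
\end{equation}
\end{theorem}

\begin{proof}
Let $\epsilon=\|u\|_\infty$. Equation \eqref{per} reads
\begin{equation}\label{LS}
(1+G)u=\Pi\big(u-\log(1+u)\big)=\Pi\Big(\frac{u^2}2-\frac{u^3}3\Big)+O(\epsilon^4).
\end{equation}
For $(\omega,\tau)$ near $(\omega_0,\tau_0)$ and integers $l\ne\pm1$, the numbers $1+\widehat G(l\omega)$ are bounded away from zero, and
\[
\frac1{1+\widehat G(l\omega)}=\frac1{1+be^{-il\omega\tau}}+O\Big(\frac1{1+|l|}\Big).
\]
The first term is a convergent series of shifts, and the second is convolution with an $L^2$ function. Hence $1+G$ has a uniformly bounded inverse on bounded periodic functions without first harmonics.

It follows that $u=Ae^{i\omega t}+\bar Ae^{-i\omega t}+w$, where $A\in\mathbb C^N$ has mean zero and size comparable to $\epsilon$, and
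\[
w=w_0+2\re(w_2e^{2i\omega t})+O(\epsilon^3),\qquad
w_0=\frac a{1+a}\Pi(|A|^2),\qquad w_2=\frac{\Pi(A^2)}{2(1+\widehat G(2\omega))}.
\]
The first harmonic of \eqref{LS} is
\[
(1+\widehat G(\omega))A=\Pi\big(w_0A+w_2\bar A-|A|^2A\big)+O(\epsilon^4).
\]
Multiply by $\bar A$ and average over the queues. With $V_0=\av{|\Pi(|A|^2)|^2}$ and $V_2=\av{|\Pi(A^2)|^2}$, we get
\[
(1+\widehat G(\omega))\av{|A|^2}=\frac a{1+a}V_0+\frac{V_2}{2(1+G_2)}-\av{|A|^4}+o(\epsilon^4).
\]
At $(\omega_0,\tau_0)$ we have $\partial_\tau\widehat G=i\omega_0$ and $\partial_\omega\widehat G=iD$, where
\[
D=\tau_0+\frac1{a+i\omega_0}-\frac b{1+ib\omega_0},\qquad \re D>0,\qquad \im D=-\beta\re D .
\]
So $(\omega,\tau)\mapsto1+\widehat G(\omega)$ is a local diffeomorphism, and both $\omega-\omega_0$ and $\tau-\tau_0$ are $O(\epsilon^2)$. Multiplying by $1+i\beta$ and taking real parts removes $\omega-\omega_0$ and leaves
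\begin{equation}\label{dir}
\beta\omega_0(\tau-\tau_0)\av{|A|^2}=\av{|A|^4}-\frac a{1+a}V_0-\eta V_2+o(\epsilon^4).
\end{equation}
The variances $V_0$ and $V_2$ are at most $\av{|A|^4}$. Proposition \ref{signs} now gives (i).

For (ii), use $\omega t$ as the time variable, so that the period is $2\pi$. Restrict \eqref{LS} to the invariant space of continuous functions with $\av u=0$ and $u_{j+1}=S_{2\pi/N}u_j$, with indices modulo $N$. Prescribe $A_j=se^{-2\pi i(j-1)/N}$ for small $s>0$. The contraction principle solves all harmonics except the first, and gives $w=O(s^2)$. This solution is continuous in $(\omega,\tau)$: the inverse of $1+G$ is uniformly bounded and depends continuously on $(\omega,\tau)$ on each trigonometric polynomial, so it is strongly continuous.

By symmetry, the first harmonic reduces to one complex equation $1+\widehat G(\omega)=O(s^2)$ with a continuous right side. The local diffeomorphism above and Brouwer's theorem provide a solution within $O(s^2)$ of $(\omega_0,\tau_0)$. For this solution $V_0=0$, while $V_2=0$ if $N=2$ and $V_2=s^4$ if $N\ge3$. Thus \eqref{dir} gives $\beta\omega_0(\tau-\tau_0)\sim(1-\eta_N)s^2$. Since $\dot z=u-az$, the amplitude of $q_j$ is asymptotic to $2s/(\theta|a+i\omega_0|)$, which is \eqref{amp}.
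\end{proof}

For $N=2$, Equation \eqref{amp} agrees with the first-order amplitude in \cite[Section 4.1]{source}. For $N\ge3$ and the same $a,b,\theta,\tau$, the amplitude is larger by the factor $(1-\eta)^{-1/2}$. The theorem concerns the direction of the bifurcation, and makes no claim about the stability of individual orbits.

\section{Conclusion}

For two queues, the critical delay of \cite{source} guarantees recovery from every initial condition. The same is true for any number of queues when $(1-a)(1-b)$ is small and $a$ is bounded away from zero. In these settings, a velocity weight that raises the critical delay also protects the system against large disturbances. With five or more queues, local stability alone can be misleading, because a weight above the mean service time may sustain oscillations that linearization does not detect.

Two questions remain open. For $N\ge3$, we have not proved global stability up to $\Delta_{cr}$ for all $a,b<1$. Theorem \ref{hopf} shows only that the first Hopf bifurcation supplies no small counterexample there. We also do not know whether local stability always implies global stability for three or four queues.

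\section{Appendix}

\subsection{The Multiplier for Two Queues}

\begin{proof}[Proof of Proposition \ref{mult}]
After multiplication by $1+\kappa^2\omega^2$, the real part in question is
\[
W_\kappa=a+\kappa\omega^2+(1+b\kappa\omega^2)\cos\omega\tau-(\kappa-b)\omega\sin\omega\tau .
\]
By evenness and continuity, we may assume $\omega>0$ and $\sin(\omega\tau/2)\ne0$. With $X=\cot(\omega\tau/2)$, the quotient $U_\kappa=W_\kappa/\sin^2(\omega\tau/2)$ equals
\[
U_\kappa=\big(1+a+\kappa(1+b)\omega^2\big)X^2-2(\kappa-b)\omega X+\kappa(1-b)\omega^2-(1-a).
\]
We will find $c_1,c_2>0$, independent of $\omega$, such that
\begin{equation}\label{ends}
U_{1/a}\ge c_1(\omega^2-\omega_0^2),\qquad U_b\ge-c_2(\omega^2-\omega_0^2).
\end{equation}
Since $U_\kappa$ is affine in $\kappa$, the choice $\kappa=(c_2/a+c_1b)/(c_1+c_2)$ then gives $U_\kappa\ge0$.

The first inequality in \eqref{ends} follows from the identity
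\[
U_{1/a}=\frac{\big((1+a)X-(1-b)\omega\big)^2}{1+a}+\frac{\big((1+b)\omega X-(1-a)\big)^2}{a(1+b)}
+\frac{(1-b)(1+ab)}{a(1+a)}(\omega^2-\omega_0^2).
\]

For the second, let $J(t)=\cot^2t$ for $0<t\le\pi/2$, and let $J(t)=0$ for $t>\pi/2$. Because $\tau\le\tau_0$, we have $X^2\ge J(\omega\tau_0/2)$. Thus $U_b\ge\Phi(\omega^2)$, where
\[
\Phi(\Omega)=\big(1+a+b(1+b)\Omega\big)J\big(\tau_0\sqrt\Omega/2\big)+b(1-b)\Omega-(1-a).
\]
For $|t|<\pi$, the function $t^2/\sin^2t$ is a power series in $t^2$ with positive coefficients. Hence $\cot^2t$ and $t^2\cot^2t$ are convex functions of $t^2$ for $0<t\le\pi/2$. Both have a double zero at $\pi/2$, so their extensions by zero remain convex. Therefore $\Phi$ is convex on $(0,\infty)$.

Near $\Omega=\omega_0^2$ we have
\[
\Phi(\Omega)\sin^2\big(\tau_0\sqrt\Omega/2\big)=a+b\Omega+(1+b^2\Omega)\cos\big(\tau_0\sqrt\Omega\big).
\]
By \eqref{crit}, the right side vanishes at $\omega_0^2$, and its derivative there is
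\[
\frac{2b(1-b^2)-\tau_0(1-a^2b^2)}{2(1+ab)} .
\]
This is negative, because $\omega_0\tau_0>1$ and
\[
1-a^2b^2=(1-b^2)(1+b^2\omega_0^2)\ge2b\omega_0(1-b^2).
\]
So $\Phi(\omega_0^2)=0$ and $\Phi'(\omega_0^2)<0$. The tangent line to $\Phi$ at $\omega_0^2$ gives the second inequality in \eqref{ends}.
\end{proof}

\end{document}
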